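# Dimension-Free Stability and a Finite Convex Approximation for Exact Transport of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-level solvers replace optimal transport (OT) between two mixtures by a small problem on their components, and add entropy to stabilize the result. This leaves open whether the exact transport map is itself stable, and whether a computation on components can recover it. We address both questions for Gaussian mixtures whose component standard deviations lie in $[\sigma/\kappa,\sigma]$. Every coupling with excess cost $\delta$ lies within $8\kappa\sqrt{(h+\sqrt h\,W/\sigma)\,\delta}$ of the Brenier map in $L^1$, where $W$ is the Wasserstein distance and $h$ is logarithmic in the number of components. The bound involves no dimension, minimal weight or separation, and for $\kappa=1$ it is sharp up to a constant. A version holds for all components with Lipschitz scores, without log-concavity. We deduce Hölder stability under arbitrary Wasserstein perturbations of both marginals. For Gaussian components the sharp exponents are $2/3$ in $L^1$ and $1/3$ in $L^2$, with constants linear in the largest distance between components, up to logarithms. We also show that a convex program with one variable per pair of Gaussian components recovers the Brenier map with $L^1$ error $O(\kappa(h\sigma+h^{3/4}\sqrt{\sigma W}))$. The usual mixture transport map can have error of order $W$.

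## 1 Introduction

Optimal transport is widely used to align populations, but exact solvers become impractical in high dimension. A common remedy is to fit a mixture to each population, couple the components, and move mass with closed-form maps between them [1, 2]. Marghi, Jin and Sümbül [3] regularize both levels of this construction by entropy. They call the result Optimal Mixture Transport (OMT), and argue that its map obeys a stability bound of the form $a_0\mathcal W_2+b_0\mathcal W_2^{1/2}$. Their constants depend on both the original and the perturbed mixture, and diverge as the regularization vanishes.

The object for which these solvers substitute is the Brenier map, and the existing theory gives poor control of it here. Stability estimates that assume a Lipschitz map [4, 5, 6] have exponentially large constants: the map from $\mathcal N(0,1)$ to two unit Gaussians at $\pm\ell$ has slope $e^{\ell^2/2}$ at the origin. Estimates that allow general targets have constants that grow with the dimension, and this is unavoidable even for a Gaussian source [7, 8].

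We show that mixture structure avoids both problems. The main idea is to perturb a coupling by noise that preserves its marginals. When both ends receive the same noise, the part of the added cost that is proportional to the dimension cancels. We perturb a given coupling and the optimal one with mirror-image noises. Any discrepancy between them then becomes a violation of monotonicity, which must be paid for by excess cost.

**Contributions.** (1) We prove that nearly optimal couplings are close to the Brenier map, with dimension-free constants, for components that have Lipschitz scores or are nondegenerate Gaussians (Theorem 1). (2) Under the same conditions, we obtain a bound of the form $a_0\mathcal W_2+b_0\mathcal W_2^{1/2}$ for unregularized transport, with explicit constants and arbitrary perturbed marginals. For Gaussian components we obtain the sharp exponents (Theorem 2). (3) For Gaussian components, we show that the Brenier map is close to a gated combination of the component maps, given by a finite convex program (Theorem 3). (4) We give matching lower bounds for the Gaussian parts of Theorems 1 and 2, and show that OMT itself need not approximate the Brenier map (Proposition 2).

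## 2 Background

**Optimal transport:** All measures have finite second moments, and $\|U\|_q=(\mathbb E|U|^q)^{1/q}$. The distance $\mathcal W_2(\nu_0,\nu_1)$ is the minimum of $\|X-Y\|_2$ over couplings $X\sim\nu_0$, $Y\sim\nu_1$. If both measures have densities, the unique optimal coupling is $Y=T(X)$, where $T$ is the Brenier map. The Brenier map $S$ in the opposite direction is its almost-everywhere inverse [9]. We write $W=\mathcal W_2(\nu_0,\nu_1)$ and call
$$\delta=\mathbb E|X-Y|^2-W^2$$
the *excess* of a coupling.

**Mixture transport:** Throughout,
$$\nu_0=\sum_{i=1}^{K_0}\alpha_i\mu_{0,i},\qquad \nu_1=\sum_{j=1}^{K_1}\beta_j\mu_{1,j},$$
with positive weights. Let $c_{ij}=\mathcal W_2^2(\mu_{0,i},\mu_{1,j})$ and $D=\max_{i,j}\sqrt{c_{ij}}$, so that $W\le D$.

For Gaussians $\mu_{0,i}=\mathcal N(a_i,\Sigma_i)$ and $\mu_{1,j}=\mathcal N(b_j,\Gamma_j)$, the optimal map is
$$T_{ij}(x)=b_j+A_{ij}(x-a_i),\qquad A_{ij}\succ0,\quad A_{ij}\Sigma_iA_{ij}=\Gamma_j .$$
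OMT selects a coupling $\omega$ of the weights and returns
$$T_{\rm OMT}(x)=\sum_{i,j}\frac{\omega_{ij}\,\mu_{0,i}(x)}{\nu_0(x)}\,T^{\varepsilon}_{ij}(x),\tag{1}$$
where $T^\varepsilon_{ij}$ is the entropic map between the two components [3].

A *labelled coupling* is a tuple $(I,X,J,Y)$ with $\mathbb P(I=i,X\in\cdot)=\alpha_i\mu_{0,i}$ and $\mathbb P(J=j,Y\in\cdot)=\beta_j\mu_{1,j}$. Any coupling becomes labelled when $I$ and $J$ are drawn independently from their posteriors given $X$ and $Y$.

## 3 Exact transport for mixture models

### 3.1 Stability without regularization

**Definition 1 (Regularity conditions).** We consider two settings.

- **(S)** The components have densities $e^{-V_{0,i}}$ and $e^{-V_{1,j}}$ on $\mathbb R^d$, and all the gradients $\nabla V_{0,i},\nabla V_{1,j}$ are $\sigma^{-2}$-Lipschitz. Put
$$F^2=\sum_i\alpha_i\int\max_j|\nabla V_{0,i}-\nabla V_{1,j}|^2\,d\mu_{0,i},\qquad \Lambda_S=\Big(1+\frac W\sigma\Big)\Big(1+\frac W\sigma+\sigma F\Big).$$
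- **(G)** The components are Gaussian, with $(\sigma/\kappa)^2\,\mathrm{Id}\preceq\Sigma_i,\Gamma_j\preceq\sigma^2\,\mathrm{Id}$. Put
$$h=1+\log(K_0K_1),\qquad \Lambda_G=h+\sqrt h\,\frac W\sigma .$$

Set $\Lambda=400\Lambda_S$ under (S), and $\Lambda=64\kappa^2\Lambda_G$ under (G).

Condition (S) requires no convexity and no Poincaré inequality. With one component on each side, it covers any two densities with Lipschitz scores, and $F^2$ is their relative Fisher information. It includes the factorized asymmetric quadratic components of [3], but not their Laplace components.

**Theorem 1 (Quadratic growth).** *Under (S) or (G), every coupling $(X,Y)$ of $\nu_0,\nu_1$ with excess $\delta$ satisfies*
$$\mathbb E|Y-T(X)|\le\sqrt{\Lambda\,\delta}.$$
(Proof in Appendices A.2 and A.4)

The dimension enters only through $W$ and $F$, which may of course grow with $d$. The Gaussian constant is linear in $W$ rather than quadratic, and Section 3.2 depends on this improvement.

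**Theorem 2 (Stability under perturbation).** *Let $(X',Y')$ be an optimal coupling of arbitrary measures $\nu_0',\nu_1'$. Let $X\sim\nu_0$ and $Y\sim\nu_1$ be defined on the same space, with $\|X-X'\|_2+\|Y-Y'\|_2\le\eta$.*

*(a) Under (S) or (G),*
$$\mathbb E|Y'-T(X)|\le3\sqrt\Lambda\,\eta+2\sqrt{\Lambda W}\,\eta^{1/2}.$$

*(b) Under (G), for $0<\eta\le\sigma$ and $q\in\{1,2\}$,*
$$\|Y'-T(X)\|_q\le C\kappa^2\sqrt h\,R\,\Big(\frac\eta\sigma\Big)^{\frac2{3q}},\qquad R=D+\sigma\sqrt{h+\log(\sigma/\eta)},$$
*where $C$ is a universal constant.* (Proof in Appendix A.5)

By gluing optimal couplings, one can always take $\eta=\mathcal W_2(\nu_0,\nu_0')+\mathcal W_2(\nu_1,\nu_1')$. The perturbed measures need not be mixtures, and they may be discrete. When the perturbed problem has a map, the two maps can be compared at the same point.

**Corollary 1.** *Suppose that $T'$ is an optimal map from $\nu_0'$ to $\nu_1'$, and let $\eta=\mathcal W_2(\nu_0,\nu_0')+\mathcal W_2(\nu_1,\nu_1')$. If $\nu_0'=\nu_0$, the bounds of Theorem 2 hold for $\|T-T'\|_{L^q(\nu_0)}$, with $q=1$ in part (a). In general, the $L^1$ bounds hold for $\frac12\int|T-T'|\,d(\nu_0\wedge\nu_0')$, where $\nu_0\wedge\nu_0'$ is the common part of the two sources.* (Proof in Appendix A.5)

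### 3.2 Gated mixture transport

Assume (G). In (1), the fraction of component $i$ that is sent to component $j$ is the same at every point. We now let it depend on the point.

With $m_{ij}=a_i-b_j$, $u=x-a_i$ and $v=y-b_j$, define
$$\begin{aligned}
f_{ij}(x)&=\tfrac12c_{ij}+2\langle m_{ij},u\rangle+\langle u,(\mathrm{Id}-A_{ij})u\rangle-\operatorname{tr}\big((\mathrm{Id}-A_{ij})\Sigma_i\big),\\
g_{ij}(y)&=\tfrac12c_{ij}-2\langle m_{ij},v\rangle+\langle v,(\mathrm{Id}-A_{ij}^{-1})v\rangle-\operatorname{tr}\big((\mathrm{Id}-A_{ij}^{-1})\Gamma_j\big).
\end{aligned}$$
Each has mean $c_{ij}/2$ under its own component. Expanding the square and using $c_{ij}=|m_{ij}|^2+\operatorname{tr}(\Sigma_i+\Gamma_j-2A_{ij}\Sigma_i)$ gives
$$|x-y|^2=f_{ij}(x)+g_{ij}(y)+r_{ij}(x,y),\qquad r_{ij}(x,y)=\big|A_{ij}^{-1/2}(y-T_{ij}(x))\big|^2.\tag{2}$$

**Definition 2 (Gated map).** For $w\in\mathbb R^{K_0\times K_1}$, let
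$$\Phi_i(x)=-\sigma^2\log\sum_j\beta_je^{(w_{ij}-f_{ij}(x))/\sigma^2},\qquad \Psi_j(y)=-\sigma^2\log\sum_i\alpha_ie^{-(w_{ij}+g_{ij}(y))/\sigma^2},$$
$$\mathcal L(w)=\sum_i\alpha_i\int\Phi_i\,d\mu_{0,i}+\sum_j\beta_j\int\Psi_j\,d\mu_{1,j}.$$
The *gates* are $p_{ij}(x)=\beta_je^{(w_{ij}-f_{ij}(x)+\Phi_i(x))/\sigma^2}$, which sum to one over $j$. The *gated map* is
$$T_w(x)=\sum_{i,j}\frac{\alpha_i\,p_{ij}(x)\,\mu_{0,i}(x)}{\nu_0(x)}\,T_{ij}(x).$$

**Theorem 3 (Structure and recovery).** *Assume (G). Let $I$ and $J^*$ be posterior labels of $X\sim\nu_0$ and $T(X)$.*

*(a) The Brenier map is nearly piecewise affine: $\|T(X)-T_{IJ^*}(X)\|_2\le2\sigma\sqrt{\kappa h}$.*

*(b) The function $\mathcal L$ is concave. It has a maximizer $w^*$, unique up to an additive constant, and*
$$W^2-4\sigma^2h\le\mathcal L(w^*)\le W^2+\sigma^2h.$$

*(c) The gated map satisfies*
$$\int|T_{w^*}-T|\,d\nu_0\le20\kappa\sigma\sqrt{h\Lambda_G}\le20\kappa\big(h\sigma+h^{3/4}\sqrt{\sigma W}\big).$$

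*(d) Let $\omega_{ij}=\alpha_i\int p_{ij}\,d\mu_{0,i}$, evaluated at $w^*$. If $\mathcal W_2(\mu_{1,j},\mu_{1,k})\ge\Delta>0$ for all $j\ne k$, then*
$$\sum_{i,j}\big|\omega_{ij}-\mathbb P(I=i,J^*=j)\big|\le100\kappa\sigma\sqrt{h\Lambda_G}/\Delta .$$
(Proof in Appendix A.6)

Suppose, for example, that $\kappa$ is bounded, $W\asymp\sigma\sqrt d$, and the numbers of components are polynomial in $d$. The error in (c), divided by $W$, is then $O(d^{-1/4}\log^{3/4}d)$. If also $\Delta\asymp W$, the subpopulation transition matrix of exact OT is recovered at the same rate.

**Proposition 1 (Computation).** *Assume (G), and let $\theta>0$. Projected stochastic gradient ascent on $\mathcal L$ returns $w$ with $\mathbb E\int|T_w-T_{w^*}|\,d\nu_0\le\theta$ after a number of steps polynomial in $K_0$, $K_1$, $D/\sigma$, $\sigma/\theta$ and $1/\min_{i,j}\alpha_i\beta_j$. Once the matrices $A_{ij}$ and their inverses are computed, a step draws one sample from each mixture and uses $O((K_0+K_1)d^2)$ real operations.* (Proof in Appendix A.6)

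## 4 Related Work

**Stability of Brenier maps.** When $T$ is Lipschitz, quadratic growth and its consequences for stability are classical [4, 5]. Balakrishnan and Manole [6] obtain linear stability in both marginals for bi-Lipschitz maps, and our proof of Theorem 2(b) begins with a first-order comparison in the same spirit. Gwóźdź [10] proves dimension-free Hessian bounds for perturbations of Gaussians, including compact Gaussian mixtures. The exponential slope mentioned in Section 1, which also appears in [11], limits what any worst-case Lipschitz bound can give.

Without regularity of the map, the theory was developed in [12, 13], with counterexamples in [14] and coercivity and stability estimates for plans in [15]. The sharp $L^2$ exponent $1/3$ was found for uniform sources on convex bodies in [16], and extended to log-concave sources in [17, 18, 7]. For isotropic log-concave sources, Wang and Wang [7] obtain a constant of order $d^{2/3}$ and show that order $d^{1/3}$ is necessary. These results are uniform over all bounded targets, so ours do not contain them. We assume structure on the unperturbed pair, and in return allow multimodal sources, perturb both marginals, and remove the dimension. Entropic maps are treated in [19], on which the analysis of [3] builds.

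**Mixture transport.** Delon and Desolneux [2] compare the mixture distance with $\mathcal W_2$ through the traces of the covariances. Closest to Section 3.2 is Huang [20]. He shows that, as the separation grows at fixed noise, Schrödinger bridges cut components along semi-discrete transport cells, and he expands the optimal value. Theorem 3 concerns the unregularized map and is non-asymptotic and dimension-free. The function $\mathcal L$ has the form of the dual problem in the separable matching models of Galichon and Salanié [21].

**Techniques.** Reflection coupling is due to Lindvall and Rogers [22]. Using Gaussian noise to study near-optimizers is familiar from work on superconcentration [23]. Kolesnikov [24] controls Sobolev norms of transport maps by Fisher information, which is related to the role of $F$ in Theorem 1.

## 5 Examples

One family provides all our lower bounds. Let
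$$\nu_0=\mathcal N(0,\mathrm{Id}_d),\qquad \nu_1=\Big(\tfrac12\mathcal N(-\ell,1)+\tfrac12\mathcal N(\ell,1)\Big)^{\otimes d}.$$
Here $\sigma=\kappa=1$, $h=1+d\log2$ and $D=\ell\sqrt d$.

**Proposition 2.** *Let $0<t\le1/d$ and $\ell\ge\sqrt{8\log(6/t)}$.*

*(a) There is a coupling with $0<\delta\le8d\ell t^2$ and $\mathbb E|Y-T(X)|\ge\frac1{20}\sqrt{\Lambda_G\delta}$.*

*(b) For $d=1$, there is a perturbation as in Theorem 2, with $\eta=t^{3/2}$ and with $(X,X')$ optimally coupled, such that $\|Y'-T(X)\|_q\ge cR\,\eta^{2/(3q)}$ for $q\in\{1,2\}$. The constant $c>0$ is universal.*

*(c) For $d=1$ and any regularization parameters, $\int|T_{\rm OMT}-T|\,d\nu_0\ge\ell-1\ge W-1$.* (Proof in Appendix A.7)

Part (a) shows that $\Lambda_G$ has the right joint dependence on $W$ and the number of components. In part (b), $\ell$ may be of order $\sqrt{\log(1/\eta)}$. The exponents of Theorem 2(b) therefore cannot be improved even if any polynomial dependence on $D$ is allowed. In part (c), the relative error of OMT is asymptotically at least one as $\ell\to\infty$, while that of the gated map tends to zero.

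## 6 Conclusion

Exact transport between smooth mixtures is stable without regularization, with constants that do not involve the dimension. For Gaussian components, a program of the same size as OMT recovers the Brenier map to small relative error whenever $W\gg\kappa^2h^{3/2}\sigma$. The only change to the form of the map is that the mixing weights depend on the point.

We have not determined the optimal dependence on $\kappa$, or whether the factor $\sqrt W$ in Theorem 3(c) is necessary. Components with discontinuous scores also remain open.

# Appendix

## A Proofs

By scaling, we take $\sigma=1$. Given a coupling $(X,Y)$, write $Y^*=T(X)$ and $Q=|Y-Y^*|$. Attach labels so that both $(I,X,J,Y)$ and $(I,X,J^*,Y^*)$ are labelled couplings, and call these variables the *initial data*. The triangle inequality gives
$$\mathbb EQ\le2W+\sqrt\delta.\tag{3}$$
If $\delta=0$, then $Q=0$ by uniqueness of the optimal coupling. We write $z_-=\max(-z,0)$.

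### A.1 An exchange inequality

**Lemma 1.** *Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be couplings of $\nu_0,\nu_1$ on one probability space, with excesses $\delta_1,\delta_2$. Then*
$$2\,\mathbb E\langle X_1-X_2,Y_1-Y_2\rangle_-\le\delta_1+\delta_2 .$$

*Proof.* Exchange $Y_1$ and $Y_2$ on the event where the inner product is negative. This lowers $|X_1-Y_1|^2+|X_2-Y_2|^2$ by twice its negative part. One of the two resulting pairs, chosen by an independent fair coin, is still a coupling of $\nu_0,\nu_1$. The expected sum after the exchange is therefore at least $2W^2$. ∎

### A.2 Proof of Theorem 1 under (S)

If $\delta>1$, the claim follows from (3), since $\Lambda_S\ge(1+W)^2$. Assume $0<\delta\le1$, and put
$$G=1+W+F\le\Lambda_S,\qquad t=\frac{\delta}{100\Lambda_S}.$$

Let $e$ be the direction of $Y-Y^*$, or a fixed unit vector if $Q=0$. Let $\mathsf B$ be a Brownian motion independent of the initial data. Its reflection $\mathsf B^*=\mathsf B-2\langle\mathsf B,e\rangle e$ is also a Brownian motion independent of the initial data. Starting from $(X,Y)$, solve
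$$dX_s=-\nabla V_{0,I}(X_s)\,ds+\sqrt2\,d\mathsf B_s,\qquad dY_s=-\nabla V_{1,J}(Y_s)\,ds+\sqrt2\,d\mathsf B_s .$$
Define $(X_s^*,Y_s^*)$ in the same way, starting from $(X,Y^*)$, with labels $I,J^*$ and noise $\mathsf B^*$. The drifts are Lipschitz, so strong solutions exist, and each diffusion preserves its component [25]. Both pairs thus remain labelled couplings.

**Cost of the noise.** The noise cancels in $N_s=X_s-Y_s$, and
$$|\dot N_s|\le\max_j|\nabla V_{0,I}(X_s)-\nabla V_{1,j}(X_s)|+|N_s| .$$
By stationarity, the first term has $L^2$ norm $F$. Since $\|N_0\|_2\le W+1$, Grönwall's inequality gives
$$\|N_t-N_0\|_2\le(e^t-1)G\le2tG .$$
The cost therefore increases by at most $4tG(W+1)+4t^2G^2\le5t\Lambda_S$. The same bounds hold for $N_s^*=X_s^*-Y_s^*$. Hence the two excesses at time $t$ sum to at most $\delta+10t\Lambda_S$.

**Violation of monotonicity.** Let $\zeta_s=\sqrt8\langle\mathsf B_s,e\rangle$ and $\bar\zeta=\sup_{s\le t}|\zeta_s|$. The process $\zeta$ is independent of $Q$. It satisfies $\mathbb E(\zeta_t)_-=2\sqrt{t/\pi}$ and, by Doob's inequality, $\mathbb E\bar\zeta^2\le32t$.

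The processes $X_s$ and $X_s^*$ have the same starting point and the same drift function. Grönwall's inequality applied to $\xi_s=X_s-X_s^*$ gives
$$\sup_{s\le t}|\xi_s|\le2\bar\zeta,\qquad|\xi_t-\zeta_te|\le2t\bar\zeta .$$
Moreover,
$$Y_t-Y_t^*=\xi_t+Qe+\Theta,\qquad\Theta=(N_t^*-N_0^*)-(N_t-N_0),\qquad\|\Theta\|_2\le4tG.$$
It follows that
$$\langle\xi_t,Y_t-Y_t^*\rangle\le Q\zeta_t+2tQ\bar\zeta+4\bar\zeta^2+2\bar\zeta|\Theta| .$$
Take negative parts and expectations, and use $t\le1/100$:
$$\mathbb E\langle\xi_t,Y_t-Y_t^*\rangle_-\ge\Big(\frac2{\sqrt\pi}-12t\Big)\sqrt t\,\mathbb EQ-128t-48t^{3/2}G\ge\sqrt t\,\mathbb EQ-133t\Lambda_S .$$
Lemma 1 now yields
$$\mathbb EQ\le\frac{\delta}{2\sqrt t}+138\sqrt t\,\Lambda_S\le20\sqrt{\Lambda_S\delta}.\qquad∎$$

### A.3 Lemmas for Gaussian components

Assume (G) from now on. The matrices $\Sigma_i^{1/2}$ and $A_{ij}\Sigma_i^{1/2}$ have operator norm at most one, since $A_{ij}\Sigma_iA_{ij}=\Gamma_j$. Also,
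$$M_{ij}:=\Sigma_i^{1/2}A_{ij}\Sigma_i^{1/2}=(\Sigma_i^{1/2}\Gamma_j\Sigma_i^{1/2})^{1/2}\preceq\mathrm{Id}.$$
Testing $A_{ij}\Sigma_iA_{ij}=\Gamma_j$ on an eigenvector of $A_{ij}$ shows that $A_{ij}\preceq\kappa\,\mathrm{Id}$.

We use Talagrand's inequality [26]: $\mathcal W_2^2(\rho,\gamma)\le2\,\mathrm{KL}(\rho\|\gamma)$ for the standard Gaussian measure $\gamma$.

**Lemma 2.** *Let $\omega_{ij}\ge0$ have sum $p\in(0,1]$. Whenever $\omega_{ij}>0$, let $\rho_{ij},\rho'_{ij}$ be probability measures with $\omega_{ij}\rho_{ij}\le\alpha_i\mu_{0,i}$ and $\omega_{ij}\rho'_{ij}\le\beta_j\mu_{1,j}$, and put*
$$\tau_{ij}=\sqrt{2\log(\alpha_i/\omega_{ij})}+\sqrt{2\log(\beta_j/\omega_{ij})}.$$
*Then:*

*(a) $\mathcal W_2(\rho_{ij},\mu_{0,i})+\mathcal W_2(\rho'_{ij},\mu_{1,j})\le\tau_{ij}$.*

*(b) Some coupling of $\rho_{ij},\rho'_{ij}$ satisfies both $\mathbb E|Y-T_{ij}(X)|^2\le\tau_{ij}^2$ and $\mathbb E\,r_{ij}(X,Y)\le\tau_{ij}^2$.*

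*(c) $\sum\omega_{ij}\tau_{ij}^2\le4p\log(K_0K_1/p^2)$. For $p=1$ this is at most $4h$.*

*Proof.* Write $X=a_i+\Sigma_i^{1/2}U$ and $Y=b_j+A_{ij}\Sigma_i^{1/2}V$. When $X\sim\rho_{ij}$ and $Y\sim\rho_{ij}'$, the laws of $U$ and $V$ have densities at most $\alpha_i/\omega_{ij}$ and $\beta_j/\omega_{ij}$ with respect to $\gamma$. By Talagrand's inequality, their distances to $\gamma$ sum to at most $\tau_{ij}$. Both changes of variable are 1-Lipschitz, which gives (a).

Couple $U$ and $V$ so that $\|U-V\|_2\le\tau_{ij}$. Then (b) follows from
$$Y-T_{ij}(X)=A_{ij}\Sigma_i^{1/2}(V-U),\qquad r_{ij}(X,Y)=\langle V-U,M_{ij}(V-U)\rangle.$$

For (c), use $\tau_{ij}^2\le4\log(\alpha_i/\omega_{ij})+4\log(\beta_j/\omega_{ij})$. Jensen's inequality gives $\sum\omega_{ij}\log(\alpha_i/\omega_{ij})\le p\log(K_1/p)$, and the other sum is at most $p\log(K_0/p)$. ∎

For a labelled coupling and any event $\mathcal E$ of positive probability, Lemma 2 applies to the conditional laws of $X$ and $Y$ given $\{I=i,J=j\}\cap\mathcal E$.

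**Lemma 3.** *Let $(I,X,J,Y)$ be a labelled coupling with excess $\delta$, and put $\bar c=(\mathbb E\,c_{IJ})^{1/2}$. Then $\bar c\le W+\sqrt\delta+2\sqrt h$. Let $Z\sim\gamma$ be independent, $0<s<1$ and $\lambda=\sqrt{1-s^2}$. Then*
$$X^s=a_I+\lambda(X-a_I)+s\Sigma_I^{1/2}Z,\qquad Y^s=b_J+\lambda(Y-b_J)+sA_{IJ}\Sigma_I^{1/2}Z$$
*form a labelled coupling with excess at most $\delta+6s^2\sqrt h\,\bar c$.*

*Proof.* Given the labels, the two noise terms have covariances $s^2\Sigma_I$ and $s^2\Gamma_J$. The labelled marginals are therefore preserved.

Write $\mathbb E_{ij}$ for expectation given $I=i$, $J=j$. By Lemma 2(a),
$$\sqrt{c_{ij}}\le(\mathbb E_{ij}|X-Y|^2)^{1/2}+\tau_{ij}.$$
Minkowski's inequality and Lemma 2(c) give the bound on $\bar c$.

Put $N=(X-a_i)-(Y-b_j)$ and $n^2=\mathbb E_{ij}|N|^2$. Also put
$$B=\|(\mathrm{Id}-A_{ij})\Sigma_i^{1/2}\|_{\rm F}=\mathcal W_2\big(\mathcal N(0,\Sigma_i),\mathcal N(0,\Gamma_j)\big),$$
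so that $c_{ij}=|m_{ij}|^2+B^2$. Expanding the square gives
$$\mathbb E_{ij}|X^s-Y^s|^2-\mathbb E_{ij}|X-Y|^2=-2(1-\lambda)\langle m_{ij},\mathbb E_{ij}N\rangle+s^2(B^2-n^2).$$
Lemma 2(a) implies $|\mathbb E_{ij}N|\le\tau_{ij}$ and $B\le n+\tau_{ij}$. The latter gives $B^2-n^2\le2B\tau_{ij}$. Since $1-\lambda\le s^2$, the increase in cost is at most
$$2s^2\tau_{ij}(|m_{ij}|+B)\le2\sqrt2\,s^2\tau_{ij}\sqrt{c_{ij}}.$$
Average over the labels, and apply the Cauchy–Schwarz inequality and Lemma 2(c). ∎

**Lemma 4.** *For a coupling with excess $\delta$ and any event $\mathcal E$ of probability $p>0$,*
$$\mathbb E\big[|X-Y|^2\mathbf 1_{\mathcal E}\big]\le\delta+pR_p^2,\qquad R_p=D+2\sqrt{\log(K_0K_1/p^2)} .$$

*Proof.* Attach labels. On each event $\{I=i,J=j\}\cap\mathcal E$, replace the conditional law of $(X,Y)$ by an optimal coupling of its marginals. By Lemma 2(a), this has conditional cost at most $(D+\tau_{ij})^2$. By Lemma 2(c), the new cost on $\mathcal E$ is at most $pR_p^2$. The result is still a coupling of $\nu_0,\nu_1$, so the total cost cannot have fallen by more than $\delta$. ∎

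### A.4 Proof of Theorem 1 under (G)

If $\delta>\Lambda_G$, the claim follows from (3), since $\Lambda_G\ge\max(1,W)$. Assume $0<\delta\le\Lambda_G$. Put $s=\frac16\sqrt{\delta/\Lambda_G}$ and $\lambda=\sqrt{1-s^2}$, and define
$$H=\lambda(Y-Y^*)+(1-\lambda)(b_J-b_{J^*}).$$
Let $e$ be the direction of $\Sigma_I^{1/2}H$, or a fixed unit vector if $H=0$. Take $Z\sim\gamma$ independent of the initial data, and put $\zeta=\langle Z,e\rangle$ and $Z^*=Z-2\zeta e$. Then $Z^*$ is also standard Gaussian and independent of the initial data.

**Cost of the noise.** Apply Lemma 3 to $(I,X,J,Y)$ with noise $Z$, and to $(I,X,J^*,Y^*)$ with noise $Z^*$. Call the results $(X_1,Y_1)$ and $(X_2,Y_2)$. Since $\sqrt\delta\le W+\sqrt h$, the two values of $\bar c$ satisfy
$$\bar c+\bar c^*\le5(W+\sqrt h).$$
The two excesses thus sum to at most $\delta+30s^2\Lambda_G$.

**Violation of monotonicity.** We have $X_1-X_2=2s\zeta\,\Sigma_I^{1/2}e$, and hence
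$$P:=\langle X_1-X_2,Y_1-Y_2\rangle=2s\zeta\,|\Sigma_I^{1/2}H|+2s^2\zeta\,\langle e,M_{IJ}Z-M_{IJ^*}Z^*\rangle .$$
Condition on the initial data. Then $Z=\zeta e+Z^\perp$ and $Z^*=-\zeta e+Z^\perp$, where $Z^\perp$ is centered and independent of $\zeta$. The conditional expectation of $-P\mathbf 1_{\{\zeta<0\}}$ therefore equals
$$\sqrt{2/\pi}\,s\,|\Sigma_I^{1/2}H|-s^2\langle e,(M_{IJ}+M_{IJ^*})e\rangle\ \ge\ \sqrt{2/\pi}\,\frac s\kappa|H|-2s^2 .$$
Since $P_-\ge-P\mathbf 1_{\{\zeta<0\}}$, Lemma 1 gives
$$\mathbb E|H|\le\kappa\sqrt{\pi/8}\,\Big(\frac\delta s+34s\Lambda_G\Big)\le7.4\,\kappa\sqrt{\Lambda_G\delta}.$$

Finally, $\mathbb E|b_J-b_{J^*}|\le\bar c+\bar c^*\le5\Lambda_G$. Thus
$$\lambda\,\mathbb EQ\le\mathbb E|H|+5s^2\Lambda_G\le7.6\,\kappa\sqrt{\Lambda_G\delta},$$
and $\lambda\ge0.98$ completes the proof. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

Let $\delta$ be the excess of $(X,Y)$. Since $\|Y'-Y\|_2\le\eta$, it suffices to bound $Q$.

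**Part (a).** We have $\|X-Y\|_2\le\eta+\mathcal W_2(\nu_0',\nu_1')\le W+2\eta$, so $\delta\le4\eta(W+\eta)$. Apply Theorem 1.

**Part (b).** Put $\xi=X'-X$ and $\chi=Y'-Y$. Draw $\chi^*$ from the conditional law of $\chi$ given $Y=y$, evaluated at $y=T(X)$. Then $(T(X),\chi^*)$ has the same law as $(Y,\chi)$. In particular,
$$T(X)+\chi^*\sim\nu_1',\qquad\mathbb E\langle X,\chi^*\rangle=\mathbb E\langle S(Y),\chi\rangle.$$
Optimality of $(X',Y')$ gives
$$\mathbb E\langle X+\xi,Y+\chi\rangle\ge\mathbb E\langle X+\xi,T(X)+\chi^*\rangle.$$
With $Q'=|X-S(Y)|$, this rearranges to
$$\frac\delta2=\mathbb E\langle X,T(X)-Y\rangle\le\mathbb E\big[|\xi|Q\big]+\mathbb E\big[|\chi|Q'\big]+\frac{\eta^2}2.\tag{4}$$

Set $p=\eta^{2/3}$, so that $R_p\le3R$. Apply Lemma 4 to $(X,Y)$ and to $(X,T(X))$. For every event $\mathcal E$ of probability $p$, this gives
$$\|Q\mathbf 1_{\mathcal E}\|_2\le\sqrt\delta+6\sqrt p\,R.\tag{5}$$
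The probability space is atomless, so Markov's inequality lets us choose such an event containing $\{|\xi|>\|\xi\|_2/\sqrt p\}$. Splitting the expectation on $\mathcal E$ and using Theorem 1 yields
$$\mathbb E\big[|\xi|Q\big]\le\|\xi\|_2\Big(\sqrt{\Lambda\delta/p}+\sqrt\delta+6\sqrt p\,R\Big).$$
Condition (G) is symmetric in the two mixtures, so the same bound holds for $\chi$ and $Q'$. Substituting in (4), we get
$$\delta\le4\sqrt\Lambda\,\eta^{2/3}\sqrt\delta+13R\,\eta^{4/3},\qquad\text{and hence}\qquad\sqrt\delta\le4(\sqrt\Lambda+\sqrt R)\,\eta^{2/3}.$$
Since $W\le D$, we have $\Lambda\le64\kappa^2\sqrt h\,R$. Theorem 1 gives
$$\mathbb EQ\le C\kappa^2\sqrt h\,R\,\eta^{2/3},$$
which is the case $q=1$.

For $q=2$, choose $\mathcal E$ of probability $p$ containing $\{Q>\mathbb EQ/p\}$. By (5),
$$\|Q\|_2\le\frac{\mathbb EQ}{\sqrt p}+\sqrt\delta+6\sqrt p\,R\le C\kappa^2\sqrt h\,R\,\eta^{1/3}.\qquad∎$$

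**Corollary 1.** If $\nu_0'=\nu_0$, take $X'=X$.

In general, glue optimal couplings with $Y'=T'(X')$. Retain $X'$ with probability $\frac{d(\nu_0\wedge\nu_0')}{d\nu_0'}(X')$, and call this event $\mathcal A$. Then
$$\int|T-T'|\,d(\nu_0\wedge\nu_0')\le\mathbb E|Y'-T(X)|+\mathbb E\big[|T(X)-T(X')|\mathbf 1_{\mathcal A}\big].$$
Theorem 2 bounds the first term.

The law of $(X,X')$ restricted to $\mathcal A$ has both marginals at most $\nu_0$. Average it with its transpose, and put the missing mass on the diagonal. This gives a coupling $(\tilde X,\tilde X')$ of $\nu_0$ with itself such that $\|\tilde X-\tilde X'\|_2\le\eta$. The second term equals $\mathbb E|T(\tilde X')-T(\tilde X)|$. It is bounded by Theorem 2, applied to the optimal pair $(\tilde X',T(\tilde X'))$ with $X=\tilde X$ and $Y=T(\tilde X')$. ∎

### A.6 Proofs of Theorem 3 and Proposition 1

**Part (a).** In the optimal labelled coupling, replace the conditional law given each pair of labels by the coupling of Lemma 2(b). The expectations of $f$ and $g$ in (2) do not change, and the total cost cannot decrease. Hence $\mathbb E\,r_{IJ^*}(X,Y^*)\le4h$. Now use $A_{ij}\preceq\kappa\,\mathrm{Id}$.

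**Part (b).** Concavity follows from convexity of log-sum-exp. Adding a constant to all entries of $w$ leaves $\mathcal L$ unchanged. For every $i,j$,
$$\Phi_i(x)\le f_{ij}(x)-w_{ij}-\log\beta_j,\qquad\Psi_j(y)\le g_{ij}(y)+w_{ij}-\log\alpha_i.\tag{6}$$
Add these inequalities and average under the optimal labelled coupling. By (2), and since the entropies of the weights sum to at most $h$, we get $\mathcal L(w)\le W^2+h$.

Let $\pi_0=\min_{i,j}\alpha_i\beta_j$. In (6), choose the largest entry of row $i$ and the smallest entry of column $j$, respectively. This gives
$$\begin{aligned}
\mathcal L(w)&\le D^2-\log\pi_0-\sum_{i,j}\alpha_i\beta_j\Big(\max_{j'}w_{ij'}-\min_{i'}w_{i'j}\Big)\\
&\le D^2-\log\pi_0-\pi_0(\max w-\min w).
\end{aligned}\tag{7}$$
The last step holds because every summand is nonnegative and one of the brackets equals $\max w-\min w$. A maximizer $w^*$ therefore exists.

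Define the backward gates $p'_{ij}(y)=\alpha_ie^{\Psi_j(y)-w_{ij}-g_{ij}(y)}$, which sum to one over $i$. Stars on gates and potentials denote their values at $w^*$. The first-order condition is
$$\omega_{ij}=\alpha_i\int p^*_{ij}\,d\mu_{0,i}=\beta_j\int p'^*_{ij}\,d\mu_{1,j}.\tag{8}$$
Substituting the formulas for the gates and using (8), we obtain for every $w$
$$\mathcal L(w^*)-\mathcal L(w)=\sum_i\alpha_i\int\mathrm{KL}(p^*_{i\cdot}\|p_{i\cdot})\,d\mu_{0,i}+\sum_j\beta_j\int\mathrm{KL}(p'^*_{\cdot j}\|p'_{\cdot j})\,d\mu_{1,j}.\tag{9}$$
If $w$ is another maximizer, its gates agree with those of $w^*$. Then $w-w^*$ is constant along every row and every column, which proves uniqueness.

By (8), the formulas
$$\omega_{ij}\rho_{ij}=\alpha_ip_{ij}^*\mu_{0,i},\qquad\omega_{ij}\rho_{ij}'=\beta_jp'^*_{ij}\mu_{1,j}$$
define probability measures. Draw $(I,J)\sim\omega$, and then draw $(X,Y)$ from the coupling of Lemma 2(b). This is a labelled coupling. We have
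$$\sum_jp^*_{ij}(f_{ij}-w^*_{ij})=\Phi^*_i-\mathrm{KL}(p^*_{i\cdot}\|\beta)\le\Phi^*_i,$$
and similarly $\sum_ip'^*_{ij}(g_{ij}+w_{ij}^*)\le\Psi_j^*$. By (2) and Lemma 2,
$$W^2\le\mathbb E|X-Y|^2\le\mathcal L(w^*)+4h.$$
This completes (b).

**Part (c).** The coupling just constructed has excess at most $5h$, and it satisfies $\mathbb E|Y-T_{IJ}(X)|\le2\sqrt h$. Theorem 1 gives
$$\mathbb E|T_{IJ}(X)-T(X)|\le2\sqrt h+8\kappa\sqrt{5h\Lambda_G}\le20\kappa\sqrt{h\Lambda_G}.\tag{10}$$
Since $T_{w^*}(X)=\mathbb E[T_{IJ}(X)\mid X]$, Jensen's inequality finishes the proof.

**Part (d).** The sum is at most 2, so we may assume $\Delta\ge20\sqrt h$. Add to the coupling above a posterior label $J^*$ of $T(X)$. By (10) and part (a),
$$\mathbb E|T_{IJ}(X)-T_{IJ^*}(X)|\le22\kappa\sqrt{h\Lambda_G}.$$

Fix $i$ and $j\ne k$. Under $\mu_{0,i}$, the variable $|T_{ij}(X)-T_{ik}(X)|$ is a 2-Lipschitz function of a standard Gaussian vector, and its second moment is at least $\Delta^2$. The Gaussian Poincaré inequality bounds its variance by 4, so its mean is at least $\Delta-2$. By Gaussian concentration [25], it falls below $\Delta/2$ with probability at most
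$$e^{-(\Delta/2-2)^2/8}\le e^{-\Delta^2/50}.$$
A union bound over $j,k$ and Markov's inequality give
$$\mathbb P(J\ne J^*)\le\frac{44\kappa\sqrt{h\Lambda_G}}\Delta+K_1^2e^{-\Delta^2/50}\le\frac{49\kappa\sqrt{h\Lambda_G}}\Delta .$$
The sum in (d) is at most twice this probability. ∎

**Proposition 1.** By (7) and part (b), some maximizer lies in the cube $[-\Xi,\Xi]^{K_0\times K_1}$, where $\Xi=(D^2+4h-\log\pi_0)/\pi_0$.

Draw $(I,X)$ and $(J,Y)$ from the two labelled mixtures. Put $-p_{I\cdot}(X)$ in row $I$ of a zero matrix, and add $p'_{\cdot J}(Y)$ to column $J$. This matrix is an unbiased estimate of $\nabla\mathcal L(w)$, with norm at most 2. The standard bound for averaged projected stochastic gradient ascent [27, Section 6.1] gives, after $N$ steps from the origin,
$$\mathbb E[\mathcal L(w^*)-\mathcal L(w)]\le2\Xi\sqrt{K_0K_1/N}.$$

The gates sum to one, so
$$\int|T_w-T_{w^*}|\,d\nu_0\le\mathbb E\Big[\|p_{I\cdot}(X)-p^*_{I\cdot}(X)\|_{\ell^1}\max_j|T_{Ij}(X)-X|\Big].$$
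The maximum has second moment at most $K_1D^2$. By the Cauchy–Schwarz inequality, Pinsker's inequality and (9), the right side is at most
$$D\sqrt{2K_1\big(\mathcal L(w^*)-\mathcal L(w)\big)}.$$
It therefore suffices to take $N\ge16K_0K_1^3\,\Xi^2D^4/\theta^4$. Each step evaluates $K_0+K_1$ quadratic forms and changes one row and one column of $w$. ∎

### A.7 Proof of Proposition 2

The Brenier map acts coordinatewise by an odd increasing function $\vartheta$, with $|\vartheta(x)-x|\le\ell$. Note that $\ell\ge3$, so $\vartheta(t)\le2\ell$.

The one-dimensional target gives $[0,\ell/2]$ mass at most $e^{-\ell^2/8}\le t/6$. The source gives $[0,t/2]$ mass at least $t/6$. Hence $\vartheta(t/2)\ge\ell/2$. We also use
$$\mathbb P(t/2\le|X_1|\le t)\ge0.24\,t,\qquad\mathbb P(|X_1|\le t)\le t.$$

**(a)** Obtain $\tilde X$ from $X$ by changing the sign of every coordinate in $[-t,t]$, and set $Y=T(\tilde X)$. Then
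$$0<\delta=4d\,\mathbb E\big[X_1\vartheta(X_1)\mathbf 1_{\{|X_1|\le t\}}\big]\le8d\ell t^2 .$$
With probability at least $1-e^{-0.24dt}\ge dt/5$, some coordinate has modulus in $[t/2,t]$, and then $Q\ge\ell$. Thus $\mathbb EQ\ge d\ell t/5$. Since $\Lambda_G\le2d\ell$, we have $\sqrt{\Lambda_G\delta}\le4d\ell t$, and the claim follows.

**(b)** Let $X'=X\mathbf 1_{\{|X|>t\}}$. Let $X''=X$ when $|X|>t$, and otherwise let $X''$ be an independent standard Gaussian conditioned on $[-t,t]$. Put $Y'=Y=\vartheta(X'')$. The couplings $(X,X')$ and $(X',Y')$ are monotone, hence optimal, and $\|X-X'\|_2\le t^{3/2}=\eta$.

With probability at least $0.12\,t$, we have $t/2\le|X|\le t$ and $XX''<0$. On this event $|Y'-T(X)|\ge\ell/2$. Therefore
$$\|Y'-T(X)\|_q\ge\frac\ell2(0.12\,t)^{1/q},$$
and $R\le2\ell$ gives the claim.

**(c)** There is only one source component, so $\omega=(\frac12,\frac12)$. The entropic maps from $\mathcal N(0,1)$ to $\mathcal N(\pm\ell,1)$ are $x\mapsto\pm\ell+\lambda x$, where $\lambda\in[0,1]$ is the correlation of the Gaussian entropic plan. Hence $T_{\rm OMT}(x)=\lambda x$, and
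$$\mathbb E|T_{\rm OMT}(X)-T(X)|\ge\mathbb E|T(X)|-\mathbb E|X|\ge\ell-1.$$
Finally, $W\le D=\ell$. ∎
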